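# The critical tail exponent for kernel-based sequential investment strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel-based strategy of Györfi, Lugosi and Udina invests in $d$ assets by comparing the last $k$ market vectors with earlier strings of the same length. We ask how slowly the kernel may decay. We consider continuous kernels that agree, up to factors independent of $k$, with decreasing radial functions that vary regularly with exponent $-p_k$. The known proof of universality needs decay faster than $\|z\|^{-kd}$. We show that $p_k\ge kd-2$ suffices for all stationary ergodic markets with integrable logarithmic price relatives.

For $d\ge2$ the constant $2$ is best possible in this class. For every $\beta>2$ we construct non-radial kernels with $p_k=kd-\beta$ for all large $k$, and a bounded market on which the growth rates of all experts are bounded away from the optimum. The combined strategy then fails if its initial weights decay fast enough. For radial kernels with the same exponents, we prove failure along a sequence of memory lengths.

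**Key words and phrases:** sequential investment, universal portfolios, heavy-tailed kernels, Riesz potentials.

## 1 Introduction

This paper determines how far the tail condition in the kernel-based investment strategy of Györfi, Lugosi and Udina [9] can be relaxed. That strategy divides its capital among an array of experts. The expert with memory $k$ weighs each past day by applying a kernel to the difference between the $k$ days preceding it and the $k$ most recent days. With $d$ assets, this is kernel smoothing in dimension $D=kd$.

In a fixed dimension, the critical decay for kernel smoothing is $\|z\|^{-D}$. If the kernel decays like a smaller power, distant observations can keep a positive share of the weight however small the bandwidth is. One would therefore expect $kd$ to be the critical exponent for investment.

We show that the critical exponent is $kd-2$, that of the Newtonian potential. Down to this exponent, the bias that remains at zero bandwidth disappears as the memory grows. The maximum principle of potential theory prevents rare strings from receiving much weight, with a bound independent of the dimension. Ergodicity then forces the weight onto strings whose last days resemble the present.

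Below this exponent we give counterexamples, based on the following idea. The function $\|z\|^{\beta-D}$ is a mixture of Gaussian densities in which variance $t$ has weight $t^{\beta/2-1}$. This weight increases with $t$ exactly when $\beta>2$. The expert then prefers to explain the present as a noisy copy of a rare period of low volatility, and it learns from the wrong days.

Section 2 describes the model and earlier work, and Section 3 states the results. The counterexamples are constructed in Section 4. All theorems are proved in Section 5.

## 2 Setup and earlier results

A *market* is a stationary ergodic sequence $\{X_n\}_{-\infty}^{\infty}$ of vectors of price relatives in $(0,\infty)^d$, with $\mathbb E|\log X_0^{(i)}|<\infty$ for each $i$. A strategy $\mathbf B$ chooses a portfolio $b_n$ in the simplex $\Delta_d$ as a function of $X_1^{n-1}$. Its wealth and average growth rate are
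$$S_n(\mathbf B)=\prod_{i\le n}\langle b_i,X_i\rangle,\qquad W_n(\mathbf B)=\frac1n\log S_n(\mathbf B).$$
Algoet and Cover [3] showed that every strategy satisfies, almost surely,
$$\limsup_n W_n(\mathbf B)\le W^*:=\mathbb E\max_{b\in\Delta_d}\mathbb E\{\log\langle b,X_0\rangle\mid X_{-\infty}^{-1}\}.$$
A strategy is *universal* if $W_n(\mathbf B)\to W^*$ almost surely in every market. The first constructions are due to Algoet [2]; see also Györfi and Schäfer [11].

The strategy $\mathbf B^K$ of [9] uses kernels $K_k$ on $\mathbb R^{kd}$. For positive integers $k,\ell$ and $x\in\mathbb R^{kd}$, define probability measures by
$$\hat P_{n,x}(f)=\frac{\sum_{k<i<n}f(X_i)K_k(\ell(X_{i-k}^{i-1}-x))}{\sum_{k<i<n}K_k(\ell(X_{i-k}^{i-1}-x))},\qquad
P_x(f)=\frac{\mathbb E f(X_0)K_k(\ell(Y-x))}{\mathbb E K_k(\ell(Y-x))}.$$
Here $Y=X_{-k}^{-1}$ is the *window*, and its law is denoted by $\mu$.

On day $n>k+1$, the expert $\mathbf H^{(k,\ell)}$ holds a measurably chosen log-optimal portfolio for $\hat P_{n,x}$ at $x=X_{n-k}^{n-1}$. Before that it holds the uniform portfolio. Given positive initial weights $q_{k,\ell}$ summing to one,
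$$S_n(\mathbf B^K)=\sum_{k,\ell}q_{k,\ell}S_n(\mathbf H^{(k,\ell)}).$$

Theorem 2 of [9] concerns kernels with
$$c_1\phi_k(\|z\|)\le K_k(z)\le c_2\phi_k(\|z\|),\qquad \phi_k\text{ non-increasing}.\tag{1}$$
In the manuscript of May 2005, its tail condition reads $t^d\phi_k(t)\to0$. The proof uses a density theorem going back to Greblicki, Krzyżak and Pawlak [7]. In $\mathbb R^{kd}$ that theorem needs $t^{kd}\phi_k(t)\to0$, which is presumably what was meant. Later work, such as Biau, Bleakley, Györfi and Ottucsák [5], also argues through consistency at each fixed $k$.

In a fixed dimension $D$, Devroye, Györfi and Krzyżak [6] proved that the kernel $\|z\|^{-D}$ gives consistent regression estimates for independent data with a density and bounded responses. Barzilai, Kornowski and Shamir [4] proved inconsistency for every smaller exponent. Other negative results on ergodic forecasting are given by Györfi, Morvai and Yakowitz [10].

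## 3 Heavy-tailed kernel-based strategies

Say that the kernels have *tail exponents* $p_k>0$ if they are positive and continuous, if (1) holds with $c_1,c_2>0$ independent of $k$, and if
$$\lim_{u\to\infty}\phi_k(ut)/\phi_k(u)=t^{-p_k}\qquad(t>0).$$
Examples are $(1+\|z\|)^{-p_k}$ and the Student kernels $(1+\|z\|^2)^{-p_k/2}$.

**Theorem 1** *Assume that the kernels have tail exponents with $p_k\ge kd-2$ for all $k$ in an infinite set $\mathcal K$. Then in every market, almost surely,*
$$\lim_{k\to\infty,\,k\in\mathcal K}\ \liminf_{\ell\to\infty}\ \liminf_{n\to\infty}W_n(\mathbf H^{(k,\ell)})=W^*.\tag{2}$$
*In particular, $\mathbf B^K$ is universal for all positive initial weights.*

**Remark.** (THE WEIGHTS NEED NOT CONCENTRATE.) Take the Student kernel with $p_k=kd-2$, and let $\mu$ have a bounded density. As $\ell\to\infty$, the weights converge to the normalization of $\|y-x\|^{2-kd}\mu(dy)$, which charges the whole support of $\mu$. The limit in $k$ is what makes (2) true.

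**Theorem 2** *Let $d\ge2$ and $\beta>2$. There is an integer $k_0$ for which the following holds with*
$$\phi_k(t)=(1+kt^2)^{-(kd-\beta)/2}\quad(k\ge k_0),\qquad \phi_k(t)=(1+t^2)^{-kd}\quad(k<k_0).$$

*(a) There are continuous kernels satisfying (1) with $c_1=1/2$ and $c_2=3/2$, and a market with values in $[1/5,2]^d$, such that for some constant $W_0<W^*$, almost surely,*
$$\sup_{k,\ell}\limsup_nW_n(\mathbf H^{(k,\ell)})\le W_0.\tag{3}$$

*(b) For the radial kernels $K_k(z)=\phi_k(\|z\|)$, there is a market with values in $[1/5,2]^d$ such that, for infinitely many $k$, almost surely,*
$$\sup_\ell\limsup_nW_n(\mathbf H^{(k,\ell)})\le W^*-1/10.$$

With heavier tails, the Student kernels themselves can miss almost all of the available growth.

**Theorem 3** *Let $d\ge2$ and $K_k(z)=(1+\|z\|^2)^{-p_k/2}$, where $p_k>0$ and $\limsup p_k/(kd)<1$. For every $\varepsilon>0$ there is a market with values in $[1/5,2]^d$ in which $W^*\ge\log(3/2)-\varepsilon$ and (3) holds with $W_0=\varepsilon$.*

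**Remark.** (INITIAL WEIGHTS.) Suppose that (3) holds and $W_0<W'<W^*$. Each $C_{k,\ell}=\sup_ne^{-nW'}S_n(\mathbf H^{(k,\ell)})$ is almost surely finite. Choose $a_{k,\ell}\ge1$ with $\mathbb P\{C_{k,\ell}>a_{k,\ell}\}\le2^{-k-\ell}$. If $\sum q_{k,\ell}a_{k,\ell}<\infty$, the Borel–Cantelli lemma gives $\limsup W_n(\mathbf B^K)\le W'$, so $\mathbf B^K$ is not universal.

Thus Theorem 3 with $p_k=2d$ shows that the printed condition $t^d\phi_k(t)\to0$ is insufficient. Theorems 1 and 2(a) give the exact threshold.

**Corollary** *Let $d\ge2$ and $\beta\in\mathbb R$. The strategy $\mathbf B^K$ is universal for all kernels with tail exponents $p_k\ge kd-\beta$ and all positive initial weights if and only if $\beta\le2$.*

**Remark.** (SCOPE.) The kernels in Theorem 2(a) use the freedom allowed by (1) and are not radial. Part (b) shows that $2$ is also the threshold for (2) among radial kernels. We do not decide whether the full mixture of Student experts is universal when $2<kd-p_k=o(k)$. Nor do we claim that the mixtures in Theorems 2 and 3 fail for all initial weights.

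## 4 Construction of the markets

All our examples have the form
$$X_n=v(\sigma_n)+Z_n,\qquad v(\sigma)=\left(1+\tfrac\sigma2,\,1-\tfrac\sigma2,\,\tfrac14,\dots,\tfrac14\right),\tag{4}$$
where $\sigma_n=\pm1$ and $\|Z_n\|_\infty\le a\le1/20$. The sign $\sigma_n$ is a function of $X_n$. We write $\bar\sigma(x)$ for its mean under $P_x$.

We now define the objects of Theorem 2. Put $\alpha=\beta/2-1>0$, and fix an integer $\kappa\ge10+4\alpha+3/\alpha$. Let $N$ be a large even integer. For $j\ge1$ set
$$n_j=N^{\kappa^{j-1}},\quad T_j=n_j^{-4},\quad \omega_j=2\pi n_j^3,\quad L_j=2n_{j+3},\quad k_j=n_{j+3}-1,$$
and let $k_0=n_3$.

*Calm periods.* Choose primes $M_j\in[n_jL_j,2n_jL_j]$ and independent phases $\theta_j$, uniform modulo $M_j$. Day $n$ is *calm at level $j$* if $(n+\theta_j)\bmod M_j<L_j$. It is *active at level $j$* if $(n+\theta_j)\bmod M_j<2L_j$. For any interval $I$ of at most $L_j$ days,
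$$\mathbb P\{I\text{ contains a }j\text{-active day}\}\le3/n_j.\tag{5}$$
In particular, each day is almost surely active at only finitely many levels.

*Noise.* Let $\xi_{j,n},\xi'_{j,n}\in\mathbb R^d$ be independent of each other and of $\theta$. Their coordinates are independent $N(0,T_j)$ variables conditioned to lie in $[-1/n_j,1/n_j]$. Put
$$Z_{j,n}=\sum_{i\le j}\left(\xi_{i,n}+\xi'_{i,n}\mathbb I_{\{n\text{ is not }i\text{-calm}\}}\right),\qquad Z_n=\lim_jZ_{j,n}.$$
Then $\|Z_n\|_\infty\le3/N$ and $\|Z_n-Z_{j,n}\|_\infty\le3/n_{j+1}$.

*Signs.* Given the phases and the noise, the $\sigma_n$ are independent with means $F_n$. To compute $F_n$, start from $F=0$. For each level $j$ active on day $n$, in increasing order, replace $F$ by
$$F+\tfrac12(1-|F|)\chi_{j,n},\qquad
\chi_{j,n}=\begin{cases}\sin\left(\omega_jZ^{(1)}_{j,n-k_0}\right)&\text{in part (a)},\\ \operatorname{sign}Z^{(1)}_{1,n-k_j}&\text{in part (b)}.\end{cases}$$
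The primes are distinct, so the rotation $\theta\mapsto\theta+1$ is ergodic. The market is a factor of its product with an i.i.d. sequence, and is therefore stationary and ergodic.

*Kernels.* For $k<k_0$ take $K_k(z)=\phi_k(\|z\|)$. Otherwise define $j\geq1$ by $n_{j+2}\le k<n_{j+3}$. A subscript $*$ denotes the coordinate of asset 1 on day $-k_0$ in part (a), and on day $-k$ in part (b). With $g_t$ the $N(0,tI_D)$ density, put
$$K_k(z)=C_k\int_0^\infty t^\alpha e^{-1/(2kt)}g_t(z)\,m(z_*/\sqrt t)\,dt.\tag{6}$$
In part (b), $m=1$. The integral is then a multiple of $\phi_k(\|z\|)$, and $C_k$ is chosen to give equality. In part (a), we keep this $C_k$ and take
$$m(u)=1+\tfrac14\cos(2\pi n_{j-1}u)+\tfrac14\cos(2\pi n_ju).$$
Here and below, terms involving level $j-1$ are omitted when $j=1$.

## 5 Proofs

For a measure $\nu$ on $\mathbb R^D$, write $U^\nu(x)=\int\|x-y\|^{-p}\nu(dy)$. The first two lemmas are classical.

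**Lemma 1** (FROSTMAN; see [12, Theorem 1.10]). *Let $D\ge3$ and $D-2\le p<D$. If $\nu$ is locally finite and $U^\nu\le c$ holds $\nu$-almost everywhere, then $U^\nu\le c$ everywhere.*

**Lemma 2** (See [8, Lemmas 24.5 and 24.6]). *Let $\mu$ be a probability measure on $\mathbb R^D$, and let $f$ be bounded and measurable. For $\mu$-almost every $x$, as $r\to0$, the $\mu$-average of $|f-f(x)|$ over the ball $B(x,r)$ tends to zero, and $\liminf\mu(B(x,r))/r^D>0$.*

The next lemma plays the part of the domination condition in Stone's consistency theorem [13]. For moving windows, the corresponding constant grows exponentially with the dimension; see Aldaz [1]. Here it does not depend on the dimension. The proof is a standard use of the maximum principle.

**Lemma 3** *Let $D\ge3$ and $p\ge D-2$. Let $\mu$ be a probability measure and $\Omega=\{U^\mu<\infty\}$. For every finite measure $\nu$,*
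$$\int_\Omega\min(1,U^\nu/U^\mu)\,d\mu\le2\sqrt{\nu(\mathbb R^D)}.$$

**Proof.** If $p\ge D$, then $\mu(\Omega)=0$ by Lemma 2. Otherwise put $e=\mathbb I_\Omega\,\mu/U^\mu$. Then $\int U^ed\mu=\int U^\mu de\le1$. Hence $\Omega'=\Omega\cap\{U^e\le c\}$ satisfies $\mu(\Omega\setminus\Omega')\le1/c$.

By Lemma 1, the restriction $e'$ of $e$ to $\Omega'$ has potential at most $c$ everywhere. Therefore
$$\int_{\Omega'}U^\nu/U^\mu\,d\mu=\int U^{e'}d\nu\le c\,\nu(\mathbb R^D).$$
Optimize over $c$. ∎

In the remaining lemmas the kernels have tail exponents, so each is bounded and uniformly continuous.

**Lemma 4** *Fix $k,\ell$ and a bounded measurable $f$. Almost surely, $\hat P_{n,x}(f)\to P_x(f)$ uniformly for $x$ in compact sets. Moreover, the absolute differences at $x=X_{n-k}^{n-1}$ have Cesàro limit zero.*

**Proof.** Divide the numerator and denominator by $n$, and apply the ergodic theorem on a countable dense set of points $x$. Equicontinuity makes the convergence locally uniform, and the limiting denominator is positive and continuous. Finally, the windows lie outside a large compact set with arbitrarily small frequency. ∎

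**Lemma 5** *For every market and $\varepsilon>0$, there are finitely many Borel sets $A_i$ and a constant $C$ such that, for all $k,\ell$, almost surely,*
$$\liminf_nW_n(\mathbf H^{(k,\ell)})\ge W^*-2\varepsilon-C\sum_i\mathbb E\left|P_Y(A_i)-\mathbb P\{X_0\in A_i\mid X_{-\infty}^{-1}\}\right|.$$

**Proof.** Let $\Lambda(x)=\log(\max_ix^{(i)}/\min_ix^{(i)})$. Choose $A=[1/r,r]^d$ with $\mathbb E\{(1+\Lambda(X_0))\mathbb I_{\{X_0\notin A\}}\}\le\varepsilon$.

The functions $h=\langle b,\cdot\rangle/\langle b',\cdot\rangle$, for $b,b'\in\Delta_d$, satisfy $|\log h|\le\Lambda$. On $A$ they are equicontinuous and bounded by $r^2$. Partition $A$ into sets $A_i$ on which they all oscillate by at most $\varepsilon$.

If $b'$ is log-optimal for a finitely supported law $P'$, the first-order condition gives $P'(h)\le1$. Using $\log h\le h-1$ on $A$, we obtain for every law $P$ with $P(\Lambda)<\infty$
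$$P(\log h)\le\varepsilon+r^2\sum_i|P(A_i)-P'(A_i)|+P((1+\Lambda)\mathbb I_{A^c}).$$

On day $n$, let $P$ be the law of $X_n$ given $X_{-\infty}^{n-1}$, and let $b$ be log-optimal for it. Let $P'$ and $b'$ be the expert's law and portfolio. The martingale differences $\log h(X_n)-P(\log h)$ average to zero. To see this, restrict $\log h$ to $\{\Lambda\le c\}$ and use the strong law for bounded martingale differences. Bound the remainder by the ergodic theorem, and let $c\to\infty$.

Now average the displayed inequality over $n$, and apply Lemma 4 and the ergodic theorem. ∎

**Lemma 6** *Let $[s]$ be the point of $[-1/2,1/2]$ nearest to $s$. There is a function $\delta_0(a)$, tending to zero with $a$, such that in every market of the form (4), for all $k,\ell$, almost surely,*
$$\limsup_nW_n(\mathbf H^{(k,\ell)})\le\mathbb E\log(1+[\bar\sigma(Y)]\sigma_0)+\delta_0(a).$$

**Proof.** If $\sigma$ has mean $s$, the unique log-optimal portfolio for $v(\sigma)$ is $(\frac12+[s],\frac12-[s],0,\dots,0)$. Its return is $1+[s]\sigma$. The noise changes the objective uniformly by $O(a)$. By compactness, the resulting change in the maximizer tends to zero with $a$, uniformly in $s$. Apply Lemma 4 and the ergodic theorem. ∎

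### Proof of Theorem 1

Let $k\in\mathcal K$ be large, with $D=kd$ and $p=p_k$. Define a measure on pairs by
$$\Pi(dx,dy)=\mathbb I_\Omega(x)\frac{\|x-y\|^{-p}}{U^\mu(x)}\,\mu(dx)\mu(dy).$$
Its first marginal is at most $\mu$. For $0\le u\le1$, Lemma 3 with $\nu=u\mu$ gives
$$\int u(y)\,d\Pi\le2\left(\int u\,d\mu\right)^{1/2}.\tag{7}$$
For countably many maps $\Psi_c$ and weights $\lambda_c\ge0$, the choice $\nu=\sum_c\lambda_c\,\mu\circ\Psi_c^{-1}$ gives
$$\Pi\Big\{\|x-y\|^{-p}\le\sum_c\lambda_c\|x-\Psi_cy\|^{-p}\Big\}\le2\Big(\sum_c\lambda_c\Big)^{1/2}.\tag{8}$$

*Step 1: for each $t\in(0,1)$, $\Pi\{\|x-y\|^2>tD\}\to0$ as $k\to\infty$.*

By the logarithmic moment assumption, there is $L\ge1$ such that, for each asset $i$,
$$\mathbb P\{X_0^{(i)}>L\}<t/16,\qquad\mathbb E\log(1+(X_0^{(i)}-L)_+)<1/10.$$
Put $\bar x_i=\min(x_i,L)$ and $\Phi(x)=\frac12\sum_i(L-x_i)_+^2$. Let $S$ consist of those $x\in\mathbb R_+^D$ for which
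$$\#\{i:x_i>L\}\le\frac{tD}{16},\qquad\sum_i\log(1+x_i-\bar x_i)\le\frac D{10},\qquad|\Phi(x)-\mathbb E\Phi(Y)|\le\frac{tD}{256}.$$
The ergodic theorem gives $\mu(S)\to1$. By (7), it suffices to consider pairs $x,y\in S$ with $\|x-y\|^2>tD$.

Suppose first that $\|\bar x-\bar y\|>\|x-y\|/4$. The function $\Phi$ is convex, with 1-Lipschitz gradient $\nabla\Phi(y)=\bar y-L\mathbf 1$. Hence
$$\langle\nabla\Phi(y),x-y\rangle\le\Phi(x)-\Phi(y)-\tfrac12\|\bar x-\bar y\|^2.$$
Put $\delta=t/(64L^2)$ and $\Psi y=y-\delta\nabla\Phi(y)$. Then
$$\|x-\Psi y\|^2\le\|x-y\|^2+\frac{\delta tD}{64}-\delta\|\bar x-\bar y\|^2+\delta^2L^2D\le\Big(1-\frac\delta{32}\Big)\|x-y\|^2.$$
By (8), these pairs have mass at most $2(1-\delta/32)^{p/4}$, which tends to zero.

Suppose next that $\|\bar x-\bar y\|\le\|x-y\|/4$. For $c\in\{0,1,2,\dots\}^D$, put
$$\Psi_cy=\bar y+c,\qquad\lambda_c=2^{-p}e^{3D/10}\prod_i(1+c_i)^{-3}.$$
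For $c=\lfloor x-\bar x\rfloor$ we have $\lambda_c\ge2^{-p}$ and
$$\|x-\Psi_cy\|\le\|\bar x-\bar y\|+\sqrt{tD/16}\le\|x-y\|/2.$$
So (8) applies again. Since $\sum_c\lambda_c\le4(e^{0.3}\zeta(3)/2)^D\le4(0.82)^D$, Step 1 follows.

*Step 2: for each $\varepsilon>0$, $\max_i\Pi\{|x_i-y_i|>\varepsilon\}\to0$.*

Suppose that $|x_i-y_i|>\varepsilon$ and $\|x-y\|^2\le tD$. One of the points $y\pm\varepsilon e_i$ has squared distance at most $(1-\varepsilon^2/(tD))\|x-y\|^2$ from $x$. As $p\ge D/2$, (8) bounds the mass of these pairs by $2(2e^{-\varepsilon^2/(4t)})^{1/2}$. Apply Step 1 and let $t\to0$.

*Step 3: the limit in $\ell$.*

Fix a Borel set $A$, and put $f(y)=\mathbb P\{X_0\in A\mid Y=y\}$. We claim that
$$\limsup_\ell\int|P_x(A)-f(x)|\,\mu(dx)\le\frac{c_2}{c_1}\int|f(x)-f(y)|\,d\Pi.\tag{9}$$
Fix $x$ as in Lemma 2, and write $r=\|y-x\|$. By (1), $|P_x(A)-f(x)|$ is at most $c_2/c_1$ times the average of $|f-f(x)|$ with weight $\phi_k(\ell r)\mu(dy)$. Split this weight as
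$$\phi_k(\ell r)=(\phi_k(\ell r)-\phi_k(\ell\delta))_++\phi_k(\ell\max(r,\delta)).$$
The first term is a mixture of indicators of balls of radius at most $\delta$. It contributes at most some $\epsilon(\delta)$, independent of $\ell$, which tends to zero with $\delta$. The second term, divided by $\phi_k(\ell)$, converges boundedly to $\max(r,\delta)^{-p}$. The upper limit of the average is thus at most $\epsilon(\delta)+Q_\delta$, where $Q_\delta$ is the average with weight $\max(r,\delta)^{-p}\mu(dy)$.

Let $\delta\to0$. If $x\in\Omega$, then $Q_\delta$ tends to the average with weight $r^{-p}\mu(dy)$. If $x\notin\Omega$, the same splitting at any $\delta'>\delta$ gives
$$Q_\delta\le\epsilon(\delta')+\frac{(\delta')^{-p}}{\int\max(r,\delta)^{-p}d\mu},$$
so $Q_\delta\to0$. The reverse Fatou lemma now yields (9).

*Step 4: the limit in $k$.*

Let $f_\infty=\mathbb P\{X_0\in A\mid X_{-\infty}^{-1}\}$. Choose a $[0,1]$-valued Lipschitz function $g$ of finitely many past days with $\mathbb E|f_\infty-g|\le\delta$. For large $k$, Jensen's inequality gives $\int|f-g|\,d\mu\le\delta$. By (7),
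$$\int|f(x)-f(y)|\,d\Pi\le\delta+2\sqrt\delta+\int|g(x)-g(y)|\,d\Pi.$$
The last term tends to zero by Step 2. Also $\mathbb E|f(Y)-f_\infty|\le2\delta$. Since $\delta$ is arbitrary, (9) gives
$$\lim_{k\in\mathcal K}\limsup_\ell\mathbb E|P_Y(A)-f_\infty|=0.$$
Lemma 5 and the Algoet–Cover bound now prove (2). Universality follows from $S_n(\mathbf B^K)\ge q_{k,\ell}S_n(\mathbf H^{(k,\ell)})$. ∎

### Proof of Theorem 2

Fix $\ell\ge1$ and $n_{j+2}\le k<n_{j+3}$. In part (b), take $k=k_j$ with $j\ge2$. The symbols $o$ and $O$ refer to $N\to\infty$ and are uniform in $j,k,\ell$.

Put $w(t)=t^\alpha e^{-1/(2k\ell^2t)}$. Define a $\sigma$-finite measure $\mathbb Q$ as follows. Draw the market, with window $Y$. Independently take $t$ from $w(t)\,dt$ and a standard normal vector $G$, and set $x=Y+\sqrt tG$.

Under $\mathbb Q$, the vector $x$ has a finite positive density $R$, so $\mathbb Q(\cdot\mid x)$ is a probability measure. A change of variables in (6) gives
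$$\bar\sigma(x)=\frac{\mathbb Q(F_0m\mid x)}{\mathbb Q(m\mid x)},\qquad m=m\big((Y_*-x_*)/\sqrt t\big).\tag{10}$$
Call an event $E$ *negligible* if $\int\mathbb Q(E\mid x)\,\mu(dx)=o(1)$.

*Step 1: calm windows make $R$ large.*

Let $\mathcal C$ be the event that every day of the window is $j$-calm and none is active at a higher level. Then $\mathbb P(\mathcal C)\ge1/(5n_j)$. Let $\nu$ be the law of $Y$ given $\mathcal C$, and put $\Delta=n_j^{-5}k^{-1/2}$. We claim that
$$\|\nu*g_t-\mu\|_{TV}=o(1)\qquad(T_j\le t\le T_j+\Delta).\tag{11}$$

By (5), we may condition $\mu$ on no level $\ge j$ being active in the window. Use the same lower phases and the same noise at levels other than $j$ in both laws. Removing the truncation at level $j$ costs $O(De^{-n_j^2/2})=o(1)$.

The noise that remains to be compared is $\xi_j+\sqrt tG$ in one law and $\xi_j+\xi_j'$ in the other. These Gaussian vectors are at total variation distance $O(\sqrt D\Delta/T_j)=o(1)$. Given them, the laws of the signs differ only through the update at level $j$.

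In part (a), condition on the phases, on $\xi_j+\sqrt tG$ in the window, and on all noise except the $\xi_{j,n}$. The variables $\xi^{(1)}_{j,n-k_0}$ are then independent Gaussians with variance at least $T_j/2$. Thus the $\chi_{j,n}$ are independent, with means at most $e^{-\omega_j^2T_j/4}\le e^{-n_j^2}$ in absolute value. The update changes the joint law of the $k$ signs by at most $ke^{-n_j^2}=o(1)$.

In part (b), we may assume by (5) that, for each $i<j$, none of the first $k_i$ days of the window is $i$-active. The lower updates then use only noise from inside the window. Given this noise and the phases, the $\chi_{j,n}$ are independent fair signs, because they come from distinct days before the window. So the update has no effect on the law. This proves (11).

Let $f$ be the density of $\mu$, and let $\bar f$ be the average of $\nu*g_t$ over the interval in (11). Then $\bar f\ge f/2$ with $\mu$-probability $1-o(1)$. On that interval $w\ge T_j^\alpha/2$. Hence, with $\mu$-probability $1-o(1)$,
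$$R\ge\lambda f,\qquad\lambda=\tfrac1{20}\,n_j^{-6-4\alpha}k^{-1/2}.$$
Note that $1/k=o(\lambda)$. We obtain the following criterion:
$$\text{if }\mu(S)=1-o(1)\text{ and }\mathbb Q(E\cap\{x\in S\})=o(\lambda),\text{ then }E\text{ is negligible}.\tag{12}$$

*Step 2: the variances must match.*

We have
$$\mathbb Q\{t>1,\ x\in[0,2]^D\}\le\int_1^\infty t^\alpha(2/\sqrt{2\pi t})^Ddt\le0.8^D,$$
so $\{t>1\}$ is negligible. For $t\le1$, the event that a level $\ge j+3$ is active during $[-k,0]$ has mass $O(1/k)$ by (5), and is negligible too. We discard both events.

Define $\tilde T_i=-2\log\mathbb E\cos\xi_{i,0}^{(1)}=T_i+O(e^{-n_i^2/2})$, and put
$$\tau_n(\theta)=\sum_{i:\ n\text{ is }i\text{-calm}}\tilde T_i,\qquad\psi_n(x)=\cos(x_n^{(1)}+x_n^{(2)}-2).$$
Given $(\theta,t)$, the $\psi_n(x)$ are independent with means $\rho e^{\tau_n(\theta)-t}$, where $\rho=e^{-2\sum_i\tilde T_i}=1-o(1)$. Under $\mu$ the same holds with $t=0$.

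Call a phase sequence $\theta'$ *ordinary* if:

- no level $\ge j$ is active during $[-k,0]$;
- no level is active on day $0$;
- at least $9k/10$ days of the window are calm at no level.

By (5) and Markov's inequality, the phases are ordinary with probability $1-o(1)$. Put $\eta=n_j/\sqrt k$. Say that $(\theta,t)$ *matches* if, for some ordinary $\theta'$,
$$\sum_{n=-k}^{-1}|\tau_n(\theta)-t-\tau_n(\theta')|\le3\eta k.\tag{13}$$

We show that failure to match is negligible. Each level produces at most $2k$ patterns of calm days in the window, so at most $(2k)^{j+2}$ profiles $(\tau_n)$ remain. The signs of the differences in (13), counting zero as positive, therefore range over a set $\Sigma$ of at most $(2k)^{2j+5}=\exp(O(\log^2n_j))$ vectors.

Let $S$ be the set of $x$ for which some ordinary $\theta'$ satisfies
$$\Big|\sum_ns_n\big(\psi_n(x)-\rho e^{\tau_n(\theta')}\big)\Big|\le\eta k/4\qquad\text{for all }s\in\Sigma.$$
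By Hoeffding's inequality, given $(\theta,t)$, each such sum deviates from its mean by at least $\eta k/4$ with probability at most $2e^{-n_j^2/32}$. Hence $\mu(S)=1-o(1)$.

If (13) fails for $\theta'$, the sum for the corresponding sign vector has mean at least $\rho\eta k\ge\eta k/2$. This uses $|e^u-e^v|\ge|u-v|/3$ for $u,v\ge-1$. Therefore
$$\mathbb Q\{\text{no match},\ x\in S\}\le2(2k)^{j+2}e^{-n_j^2/32}=o(\lambda),$$
and (12) applies.

*Step 3: the expert learns from calm periods.*

For a matching pair, Markov's inequality in (13) gives
$$|\tau_n(\theta)-t|\le30\eta\quad\text{on at least }4k/5\text{ days of the window}.\tag{14}$$
For fixed $\theta$, the matching values of $t$ thus lie within $30\eta$ of a median of the $\tau_n(\theta)$. So matching pairs with a level $>j$ active during $[-k,0]$ have mass $O(\eta/n_{j+1})$. This is $o(\lambda)$ because $\kappa>7+4\alpha$. Furthermore,
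$$\mathbb Q\{t\le30\eta\}\le(30\eta)^{1+\alpha}=o(\lambda),$$
because $\alpha\kappa^2/2>7+5\alpha$. This last estimate is the essential use of $\beta>2$. We discard both events.

Next we show that the lower phases agree with those of the $\theta'$ in (13). Suppose that $i$ is the least level with $\theta_i\ne\theta_i'$, and that $k\ge M_i$. At least $\lfloor k/M_i\rfloor$ days are $i$-calm for $\theta'$ but not for $\theta$. Each contributes at least $T_i/2$ to (13), so
$$3\eta\ge T_i/(4M_i)\ge n_{i+3}^{-2}.$$
This is impossible for $i\le j-2$, and in part (b) also for $i=j-1$. At these levels $\theta_i=\theta_i'$. They are therefore inactive on day $0$, and calm on at most $k/10$ days of the window.

On each day counted in (14) we have $\tau_n(\theta)>0$. Let $i\le j$ be the least calm level on that day. Since $30\eta\le T_{j+1}$,
$$|t-T_i|\le3T_{i+1}.\tag{15}$$
These intervals are disjoint, so $i$ is the same for all these days. Consequently $i\in\{j-1,j\}$, and $i=j$ in part (b).

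The gaps between $i$-calm stretches are much longer than the stretches. A window that is four-fifths $i$-calm therefore meets only one stretch, and $4k/5\le L_i$. Day $0$ comes at most $k/5+1\le L_i$ days after an $i$-calm day, so it is $i$-active.

Finally, the event that (15) holds and $|x_*-Y_*|>1/(2n_i)$ has mass at most $2e^{-n_i^2/10}=o(\lambda)$.

In summary, outside a negligible event there is $i\in\{j-1,j\}$ such that (15) holds and $|x_*-Y_*|\le1/(2n_i)$. Day $0$ is active at level $i$, and at no level other than $j-1$ and $j$. In part (b) it is active at level $j$ only.

*Step 4: part (b).*

Outside the negligible event,
$$F_0=\tfrac12\operatorname{sign}Z^{(1)}_{1,-k},\qquad|x_*-v^{(1)}(\sigma_{-k})-Z^{(1)}_{1,-k}|\le4/n_2.$$
So $x_*$ determines $F_0$ unless it lies within $4/n_2$ of $1/2$ or $3/2$. That exception has $\mu$-probability $O(n_1^2/n_2)=o(1)$. By (10), $|\bar\sigma(x)|=1/2+o(1)$ with $\mu$-probability $1-o(1)$.

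In the actual market, day $0$ is inactive at all levels with probability $1-o(1)$. On that event $\sigma_0$ is a fair sign independent of $Y$. In both parts, Lemma 6 therefore gives
$$\limsup_nW_n(\mathbf H^{(k,\ell)})\le-\tfrac12\,\mathbb E\big([\bar\sigma(Y)]^2\big)+o(1).\tag{16}$$
On the other hand,
$$W^*\ge W_0:=\mathbb E\log\frac{X_0^{(1)}+X_0^{(2)}}2=o(1).$$
In part (b), the right side of (16) is $-1/8+o(1)$. This proves (b) for large $N$.

*Step 5: part (a), long memories.*

Let $\xi=\xi^{(1)}_{i,-k_0}$, with $i$ as in Step 3, and write $y=Y_*=u+\xi$. The variable $\xi$ affects no other coordinate of the window. We weaken the bound on $|x_*-Y_*|$ from Step 3 to $|x_*-u|\le3/(2n_i)$, a condition that does not involve $\xi$.

Under $\mathbb Q$, condition on $x$, $t$, $\theta$, the signs in the window, and all noise variables of the market except $\xi$. Denote this conditional expectation by $\mathbb E'$. The law of $\xi$ is normal, truncated to $[-1/n_i,1/n_i]$. Its variance parameter is at least $T_i/3$, and its centre $T_i(x_*-u)/(T_i+t)$ lies inside the truncation interval.

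Thus $y$ has a unimodal density bounded by $O(n_i^2)$, and $|y-x_*|\le3/n_i$. If $|H|\le2$ and $H$ has Lipschitz constant $L$, integration by parts gives
$$\mathbb E'\big(H(y)e^{\mathrm i\omega y}\big)=O\big((n_i^2+L)/|\omega|\big).\tag{17}$$

Let $a_h$ indicate that day $0$ is $h$-active, so that $a_i=1$. Since $\omega_hv^{(1)}(\pm1)\in2\pi\mathbb Z$ and $\omega_h/n_{h+1}=o(1)$,
$$F_0=F'+\frac{a_j}2(1-|F'|)\sin\omega_jy+o(1),\qquad F'=\frac{a_{j-1}}2\sin\omega_{j-1}y.$$
By (15),
$$m=1+\tfrac14\cos\omega_i(y-x_*)+\tfrac14\cos\omega'(y-x_*)+o(1).$$
Here $\omega'=2\pi n_h/\sqrt t$, where $h$ is the other member of $\{j-1,j\}$. Each of $\omega_i$, $\omega'$ and $|\omega_i\pm\omega'|$ is of larger order than $n_i^2$. So (17) yields
$$\mathbb E'm=1+o(1),\qquad\mathbb E'(m\sin\omega_iy)=\tfrac18\sin\omega_ix_*+o(1).$$

Now suppose that
$$\sin\omega_{j-1}x_*\ge1/2\quad\text{and}\quad\sin\omega_jx_*\ge1/2.\tag{18}$$
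If $i=j$, then $F'$ is within $o(1)$ of a constant in $[0,1/2]$. Hence $\mathbb E'(F_0m)\ge1/64-o(1)$.

If $i=j-1$, then $(1-|F'|)m$ has Lipschitz constant $O(n_jn_{j-1}^2)=o(\omega_j)$. By (17), the level-$j$ term contributes $o(1)$. Hence $\mathbb E'(F_0m)\ge1/32-o(1)$.

Condition (18) has $\mu$-probability at least $1/9-o(1)$. Indeed, each $\omega_h\xi^{(1)}_{h,-k_0}$ is asymptotically uniform modulo $2\pi$, and the level-$j$ noise changes $\omega_{j-1}x_*$ by only $o(1)$.

Since $m\le3/2$, (10) now shows that $\bar\sigma\ge1/100$ on a set of $\mu$-measure at least $1/10$. By (16), every expert with $k\ge k_0$ has growth rate at most $-\frac12\cdot10^{-5}+o(1)$. For large $N$ this is less than $W_0$.

*Step 6: part (a), short memories and the optimal rate.*

Let $k<k_0$. Given $\theta$, the mean $F_0$ is an odd function of the noise of day $-k_0$. That noise is symmetric and independent of $(Y,Z_0)$. Every $P_x$ is therefore invariant under exchanging the first two assets. The other assets are dominated, so its unique log-optimal portfolio is $b^0=(\frac12,\frac12,0,\dots,0)$.

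Apply Lemma 4 to $\log\langle b,\cdot\rangle$ for a countable dense set of portfolios $b$. As the market takes values in $[1/5,2]^d$, the empirical objectives converge uniformly in $b$ and in the window. By compactness, the expert's portfolios tend to $b^0$, so its growth rate is $W_0$. This completes the proof of (3).

It remains to show that $W^*>W_0$. Put $V=\sin(\omega_1X^{(1)}_{-k_0})$, and consider the portfolio $b^0+\varepsilon V(1,-1,0,\dots,0)$. By the symmetry of $Z_0$, the derivative of its expected logarithmic return at $\varepsilon=0$ is
$$\mathbb E\,\frac{2VF_0}{X_0^{(1)}+X_0^{(2)}}=\Big(\frac14+o(1)\Big)\mathbb P\{\text{day }0\text{ is }1\text{-active}\}+O(1/n_2).$$
The probability on the right is at least $1/N$, so the derivative is positive for large $N$. ∎

### Proof of Theorem 3

Choose $\gamma<1$ and $k_0\geq1$ such that $p=p_k\le\gamma D$ for $k\ge k_0$. In (4), let the $Z_n$ be independent and uniform on $[-a,a]^d$, and put
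$$\sigma_n=\operatorname{sign}\sin\big(\omega Z^{(1)}_{n-k_0}\big).$$
The past determines $\sigma_0$, so $W^*\ge\log(3/2-a)$. Fix $a$ so small that this is at least $\log(3/2)-\varepsilon$ and $\delta_0(a)\le\varepsilon/2$. By Lemma 6, it suffices to make $|\bar\sigma|\le\varepsilon/2$ on $[0,2]^D$ for all $k,\ell$. For $k<k_0$ we have $\bar\sigma=0$.

Let $k\ge k_0$ and $\phi(t)=(1+\ell^2t^2)^{-p/2}$. The function $t^p\phi(t)$ is increasing, all distances are at most $2\sqrt D$, and $\mu$ has density at most $(2a)^{-D}$. For $r\le1$, the share of the weight within distance $r\sqrt D$ of $x$ is therefore at most
$$(2a)^{-D}\int_{\|z\|\le r\sqrt D}\Big(\frac{2\sqrt D}{\|z\|}\Big)^pdz\le\frac1{1-\gamma}\Big(\frac{5r^{1-\gamma}}a\Big)^D.$$
Here we used that this ball has volume at most $(5r)^D$. Fix $r$ so that the bound is at most $\varepsilon/8$ for all $D$. Replacing $\phi(t)$ by $\phi(\max(t,r\sqrt D))$ then changes $\bar\sigma$ by at most $\varepsilon/4$.

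The logarithm of the modified weight is $2/r^2$-Lipschitz in each coordinate. The variable $Z^{(1)}_{-k_0}$ affects only one coordinate of the window. Given all other noise, its weighted density on $[-a,a]$ is thus bounded and Lipschitz, with constants depending only on $a$ and $r$. The weighted mean of $\sigma_0$ is then $O(1/\omega)$, uniformly in $k,\ell,x$. A sufficiently large $\omega$ completes the proof. ∎
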